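# On High-order Multiobjective Optimization with Inaccurate Model Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

A regularization method for constrained multiobjective problems is introduced whose evaluation complexity is governed by the accuracy of the model values rather than that of the model gradients. Suppose that one objective is bounded below, that the models approximate the objectives from both sides with error $O(\|x-\bar x\|^{\nu})$, $\nu>1$, and that the subproblems admit multipliers and are solved nearly globally on small balls. Then an $\varepsilon$-KKT point is found with $O(\varepsilon^{-\nu/(\nu-1)}+\log\log(1/\tau))$ evaluations, where $\tau$ is any radius within which the gradient error is at most $\varepsilon/4$. Thus a gradient error of any positive order suffices, whereas order $\nu-1$ was previously required. For objectives that are only continuous, the same count gives a point within distance $\tau$ of an $\varepsilon$-stationary point. For every $\nu>1$, the first term is optimal among randomized methods in high dimension, and the second among deterministic methods.

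## 1 Introduction

Multiobjective optimization (MO) is concerned with making several functions $f_1,\dots,f_r$ small at the same time on a feasible set $\Omega$. A feasible point is a weak Pareto point if no other feasible point improves all of them. For nonconvex problems one settles for an approximate first-order version of this property. When the functions are expensive, the cost of a method is the number of times they are evaluated.

Descent methods for MO, which go back to Fliege and Svaiter [13], replace each $f_i$ with a model $M_i^{\bar x}$ built at the current point $\bar x$ and seek a step that decreases all the models. Calderón, Diniz-Ehrhardt, and Martínez [5] analyzed high-order models under general constraints. They assumed that, for some $\nu=p+\beta>1$,

$$\|\nabla f_i(x)-\nabla M_i^{\bar x}(x)\|\le L\|x-\bar x\|^{\nu-1},\tag{1}$$

$$M_i^{\bar x}(\bar x)=f_i(\bar x),\qquad f_i(x)\le M_i^{\bar x}(x)+L\|x-\bar x\|^{\nu},\tag{2}$$

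and proved that $O(\varepsilon^{-\nu/(\nu-1)})$ evaluations suffice to satisfy the KKT conditions with tolerance $\varepsilon$. This extended the scalar results of [1, 7, 15]. Later first-order MO methods [16, 18] have bounds of the same order.

For Taylor polynomials, (1) and (2) hold together. For models that retain known structure, they need not. Let $f_i=\varphi_i\circ c_i$, where $c_i$ is smooth and expensive and $\varphi_i$ is known but rough. Replacing $c_i$ with its Taylor polynomial gives accurate values and poor gradients. For example, if $\varphi_i(u)=\sum_l|u_l|^{1.1}$ and $c_i$ is approximated to second order, the values have error of order $3$ and the gradients have error of order $0.3$. The bound of [5] is then $O(\varepsilon^{-13/3})$.

In this paper we remove (1). We assume instead the two-sided version of (2),

$$|f_i(x)-M_i^{\bar x}(x)|\le L\|x-\bar x\|^{\nu},\tag{3}$$

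which follows from (1) and (2) whenever (1) holds along the segment from $\bar x$ to $x$. With one objective bounded below, we keep the bound $O(\varepsilon^{-\nu/(\nu-1)})$, and the quality of the model gradients enters only through an additive doubly logarithmic term. On a compact feasible set, the example above costs $O(\varepsilon^{-3/2})$ evaluations. The method does not use $L$ or $\beta$, and every accepted step decreases all the objectives. It also applies to nondifferentiable objectives and, under a regularity condition, to constraints that are available only through models.

The price is a stronger requirement on the subproblems: short steps must be nearly optimal for the models on a small ball. This costs no evaluations, but it may be computationally hard for nonconvex models. When (1) holds, the requirement can be dropped. In that case we do not lower the order of the bound of [5], and we prove that no dimension-independent method can.

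The closest earlier work is that of Drusvyatskiy, Ioffe, and Lewis [10]. Under two-sided conditions such as (3), they showed that a short step implies the existence of a nearly stationary point nearby. The distance $\tau$ to that point is controlled by the step, which leads to counts that are polynomial in $1/\tau$. High-order rates for composite problems are given in [8, 17], but for weaker stationarity measures than the gradient norm at the computed point. For convex first-order models, strongly convex proximal subproblems such as those in [11] can be used to obtain a logarithmic dependence on $\tau$. We are not aware of an earlier result with the high-order rate and a doubly logarithmic dependence.

Several ingredients come from elsewhere. Our regularization term is that of Ekeland's principle [12]. Tolerances that increase as a region shrinks are used in gradient flow trapping [3, 14], and an alternative between descent and trapping appears in [19]. Superlinear convergence produced by sharpness is familiar from Gauss–Newton methods [4]. Our first lower bound uses the chain and random rotation technique of Carmon, Duchi, Hinder, and Sidford [6], who treated Lipschitz derivatives on $\mathbb R^n$. We use a different chain function, which covers all $\nu>1$ and also balls whose radius is independent of $\varepsilon$. The second lower bound is an adversary argument in the spirit of [2].

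**Notation**

Vector norms are Euclidean, and derivatives carry the induced operator norms. Vector inequalities and the operations $v_+$ and $\min\{v,w\}$ are componentwise.

$T^{\bar x}\phi$ is the Taylor polynomial of order $p$ of $\phi$ at $\bar x$.

We write $|\phi|_k=\sup_x\|\nabla^k\phi(x)\|$ and $[\phi]=\sup_{x\ne y}\|\nabla^p\phi(x)-\nabla^p\phi(y)\|/\|x-y\|^\beta$.

$C,C_1,C_2,\dots$ are positive constants that depend only on $p$ and $\beta$. The value of $C$ may change from line to line.

## 2 Main results

Let $F=(f_1,\dots,f_r):\mathbb R^n\to\mathbb R^r$, $h_E$, and $h_I$ be continuous. We study the problem

$$\text{Minimize } F(x)\ \text{ subject to }\ h_E(x)=0,\ h_I(x)\le0,\tag{4}$$

whose feasible set is $\Omega$. We fix an integer $p\ge1$ and $\beta\in[0,1]$ with $\nu=p+\beta>1$. The models are continuous. We say that (3) holds if it is satisfied, with some $L>0$, for all $i$ and all $\bar x,x\in\Omega$ with $\|x-\bar x\|\le1$. In particular, $M_i^{\bar x}(\bar x)=f_i(\bar x)$.

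A point $x^*\in\Omega$ is called *$\varepsilon$-stationary* if

$$\max_i\,[f_i(y)-f_i(x^*)]\ge-\varepsilon\|y-x^*\|-o(\|y-x^*\|)\quad\text{as } y\to x^*,\ y\in\Omega.\tag{5}$$

**Algorithm 2.1**

Let $x^0\in\Omega$, $\varepsilon>0$, $\theta\ge0$, and $\rho_0\in(0,1]$ be given. Define $\eta=\varepsilon/4$ and $\eta_j=\bigl(3-\frac1{j+1}\bigr)\eta$ for $j\ge0$. Set $k\leftarrow0$ and $\rho\leftarrow\rho_0$.

**Step 1.** Set $j\leftarrow0$ and $R\leftarrow\rho$.

**Step 2.** With $\bar x=x^k$, compute a trial point $x\in\Omega$ such that

$$t:=\|x-\bar x\|\le R\quad\text{and}\quad M_i^{\bar x}(x)+\eta_jt\le f_i(\bar x)\ \text{ for all } i.\tag{6}$$

The trial is *short* if $t<R/2$ and *long* otherwise. A short trial must also satisfy

$$\max_i\,[M_i^{\bar x}(y)-M_i^{\bar x}(x)]\ge-\eta_j\|y-x\|-\theta t^{p+1}\quad\text{for all } y\in\Omega \text{ with } \|y-x\|\le R/2.\tag{7}$$

**Step 3.** Check whether

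$$f_i(x)\le f_i(\bar x)-\eta t\quad\text{for all } i.\tag{8}$$

If not, set $\rho\leftarrow\rho/2$ and return to Step 1.

**Step 4.** Accept $x^{k+1}=x$ and set $k\leftarrow k+1$. If $t=0$, stop. If the trial is short, set $R\leftarrow t$ and $j\leftarrow j+1$, and return to Step 2.

**Step 5.** If $j\ge1$, set $\rho\leftarrow\rho/2$. Return to Step 1.

Step 2 can always be carried out. Consider the subproblem

$$\text{Minimize } m(x):=\max_i\,[M_i^{\bar x}(x)-f_i(\bar x)]+\eta_j\|x-\bar x\|\ \text{ subject to } x\in\Omega,\ \|x-\bar x\|\le R.\tag{9}$$

It has a solution, and its optimal value $m_*$ is at most $m(\bar x)=0$. Any feasible point of (9) with $m(x)\le0$ satisfies (6). If it is short and $m(x)\le m_*+\theta t^{p+1}$, then it also satisfies (7), because

$$m_*\le m(y)\le m(x)+\max_i\,[M_i^{\bar x}(y)-M_i^{\bar x}(x)]+\eta_j\|y-x\|.$$

Each trial uses one evaluation of $F$, and each accepted trial uses one new set of models. It therefore suffices to count trials.

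A *round* consists of the trials that follow an execution of Step 1, up to the next such execution. A round is *successful* if it consists of a single accepted long trial, *failed* if it ends by halving $\rho$, and *final* if it never returns to Step 1. Within a round, $t_j$ denotes the length of the trial step at level $j$. Define

$$A=\max_{j\ge1}\frac{j(j+1)}{2^{j(\nu-1)/2}},\qquad \Lambda=(2+2^\nu)L+\theta,\qquad \rho_*=\Bigl(\frac{\eta}{2A\Lambda}\Bigr)^{\frac1{\nu-1}},\qquad w_j=\frac{2^{(j+1)/2}\,t_j}{\rho_*}.$$

Taking $j=1$ in the definition of $A$ shows that $2A\Lambda\ge L$. Hence $L\rho_*^{\nu-1}\le\eta$.

**Theorem 2.1** *Assume that (3) holds. Every trial with $t\le\rho_*$ satisfies (8). If a round reaches level $j\ge1$, then*

$$t_j\le\tfrac12\,w_{j-1}^{\nu-1}\,t_{j-1}\quad\text{and}\quad w_j\le w_{j-1}^{\nu}.\tag{10}$$

*In particular, if $w_{j-1}<1$, the trial at level $j$ is short and is accepted.*

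*Proof* By (3), (6), and $\eta_j\ge2\eta$, we have $f_i(x)\le f_i(\bar x)-2\eta t+Lt^\nu$. This gives (8) when $t\le\rho_*$.

Now let $j\ge1$. Suppose that the trial at level $j-1$ went from $z$ to $\bar x$, and that the trial at level $j$ goes from $\bar x$ to $x$. Write $s=t_{j-1}$. Then $t_j\le s$, and $s$ is less than half the radius used at level $j-1$. So (7) at level $j-1$ applies with $y=x$. Since $s^{p+1}\le s^\nu$, it yields an index $i$ such that

$$M_i^z(\bar x)\le M_i^z(x)+\eta_{j-1}t_j+\theta s^\nu .$$

By (3), $M_i^z(\bar x)\ge f_i(\bar x)-Ls^\nu$. Since $\|x-z\|\le2s\le1$, two more uses of (3), followed by (6), give

$$M_i^z(x)\le f_i(x)+L(2s)^\nu\le M_i^{\bar x}(x)+(1+2^\nu)Ls^\nu\le f_i(\bar x)-\eta_jt_j+(1+2^\nu)Ls^\nu .$$

Combining these inequalities, we get $(\eta_j-\eta_{j-1})t_j\le\Lambda s^\nu$. As $\eta_j-\eta_{j-1}=\eta/(j(j+1))$,

$$t_j\le\frac{A\Lambda}{\eta}\,\bigl(2^{j/2}s\bigr)^{\nu-1}s=\tfrac12\,w_{j-1}^{\nu-1}s .$$

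Multiplication by $2^{(j+1)/2}/\rho_*$ gives the second inequality in (10). If $w_{j-1}<1$, then $t_j<s/2=R/2$ and $t_j<\rho_*$, which proves the last assertion. □

Theorem 2.1 says that one sufficiently short step forces all the following steps to shrink superlinearly. No derivative was used in its proof.

**Theorem 2.2** *Assume that (3) holds and that*

$$\Delta:=\sup_{x\in\Omega}\min_i\,[f_i(x^0)-f_i(x)]<\infty,$$

*as is the case if one objective is bounded below on $\Omega$. Let $K=\max\{0,\lceil\log_2(\rho_0/\rho_*)\rceil\}$ and, for $\tau>0$,*

$$N(\tau)=\frac{8\Delta}{\varepsilon}\max\Bigl\{\frac1{\rho_0},\,2\Bigl(\frac{8A\Lambda}{\varepsilon}\Bigr)^{\frac1{\nu-1}}\Bigr\}+2K^2+2K+2+\Bigl\lceil\log_\nu\log_2\max\Bigl\{2,\frac{\rho_*}{\tau}\Bigr\}\Bigr\rceil.\tag{11}$$

*Then Algorithm 2.1 stops at, or converges to, a $(3\varepsilon/4)$-stationary point $x^*$ with $F(x^*)\le F(x^0)$. Within $N(\tau)$ trials it accepts a short step of length at most $\tau$, after which all the iterates lie within distance $\tau$ of $x^*$.*

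*Proof* If the trial at level $j$ is short, then $t_j<2^{-(j+1)}\rho$. Therefore,

$$w_j<2^{-(j+1)/2}\rho/\rho_*\le2^{K-(j+1)/2}.\tag{12}$$

By Theorem 2.1 and (12), no round fails when $\rho\le\rho_*$. Hence at most $K$ rounds fail, and $\rho\ge2^{-K}\rho_0\ge\min\{\rho_0,\rho_*/2\}$ throughout. A failure at level $j\ge1$ requires $w_{j-1}\ge1$, and so $j<2K$ by (12). Thus the failed rounds contain at most $2K^2$ trials in all.

No accepted trial increases an objective, and a successful round decreases every objective by at least $\eta\rho/2$. The number of successful rounds is therefore bounded by the first term of (11). It follows that there is a final round, all of whose trials are short and accepted.

In the final round, unless a zero step occurs earlier, (12) gives $w_{2K+1}<1/2$. Then (10) gives

$$t_{2K+1+l}\le\rho_*\,w_{2K+1+l}\le\rho_*\,2^{-\nu^l},\qquad l\ge0 .$$

The right-hand side is at most $\tau$ when $l$ is the last term of (11). This proves the count. Since $t_{j+1}<t_j/2$, the steps after level $j$ have total length at most $2t_{j+1}\le t_j$. So the iterates have a limit $x^*\in\Omega$, and the assertion about the distance follows. By continuity, $F(x^*)\le F(x^k)$ for all $k$.

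It remains to prove (5) with $3\eta$ in place of $\varepsilon$. Let $y\in\Omega$ and let $s=\|y-x^*\|>0$ be small. If the algorithm stops with $t=0$, then (7) and (3) give

$$\max_i\,[f_i(y)-f_i(x^*)]\ge-3\eta s-Ls^\nu .$$

Otherwise, let $z^j$ be the point accepted at level $j$ of the final round, and choose $j$ such that $t_j/4<s\le t_{j-1}/4$. As $s\to0$ we have $j\to\infty$, and (10) gives $t_{j+1}=o(t_j)=o(s)$. Hence, for small $s$,

$$\|y-z^j\|\le s+2t_{j+1}\le2s\le t_{j-1}/2 .$$

So (7) at level $j$ applies to $y$. Both $y$ and $z^j$ lie within distance $6s$ of the center $z^{j-1}$, and $t_j<4s$. By (3), there is an index $i$ such that

$$f_i(y)\ge f_i(z^j)-3\eta(s+2t_{j+1})-O(s^\nu)\ge f_i(x^*)-3\eta s-o(s). \qquad\square$$

The same proof covers target values, as used in [5]. If $\Delta$ in (11) is an arbitrary positive number, then within $N(\tau)$ trials either a short step of length at most $\tau$ is accepted or every objective has decreased by more than $\Delta$.

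We turn to the KKT conditions. Suppose now that the objectives, the models, and the constraints are continuously differentiable, and let $\delta\ge0$. The *KKT version* of Algorithm 2.1 has two additions. First, each short trial comes with multipliers such that

$$\gamma\ge0,\qquad\sum_i\gamma_i=1,\qquad\mu\ge0,\qquad\|\min\{\mu,-h_I(x)\}\|\le\delta,\tag{13}$$

$$\Bigl\|\sum_i\gamma_i\nabla M_i^{\bar x}(x)+h_E'(x)^T\lambda+h_I'(x)^T\mu\Bigr\|\le3\eta.\tag{14}$$

Second, after accepting a short trial, the algorithm stops if

$$\Bigl\|\sum_i\gamma_i\nabla f_i(x)+h_E'(x)^T\lambda+h_I'(x)^T\mu\Bigr\|\le\varepsilon.\tag{15}$$

A feasible point satisfying (13) and (15) is an *$\varepsilon$-KKT point*. This is the stopping criterion of [5].

As in [5], the availability of multipliers is an assumption on the subproblems. It holds with $\delta=0$ at any short solution of (9) where the constraints satisfy the Mangasarian–Fromovitz condition. This follows from the multiplier rule for Lipschitz functions [9, Theorem 6.1.1], since the last term of $m$ has Lipschitz constant $\eta_j<3\eta$.

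**Theorem 2.3** *Under the hypotheses of Theorem 2.2, assume that $\tau>0$ satisfies*

$$\|\nabla f_i(x)-\nabla M_i^{\bar x}(x)\|\le\varepsilon/4\quad\text{for all } i \text{ and all } \bar x,x\in\Omega \text{ with }\|x-\bar x\|\le\tau.\tag{16}$$

*Then, within $N(\tau)$ trials, the KKT version of Algorithm 2.1 stops at an $\varepsilon$-KKT point $x$ with $F(x)\le F(x^0)$.*

*Proof* At an accepted short trial with $t\le\tau$, conditions (13), (14), and (16) imply (15). By Theorem 2.2, such a trial occurs within $N(\tau)$ trials, unless (15) has been met earlier. □

If (1) and (2) hold, condition (7) can be omitted. Indeed, an accepted short trial with $t\le\rho_*$ then ends the algorithm. So no round fails when $\rho\le\rho_*$, every round has at most $K+1$ trials, and the bound of [5] is recovered. The next corollary concerns the case in which (1) is not available.

**Corollary 2.1** *Under the hypotheses of Theorem 2.2, assume that there are $H,a>0$ such that $\|\nabla f_i(x)-\nabla M_i^{\bar x}(x)\|\le H\|x-\bar x\|^a$ for all $i$ and all $\bar x,x\in\Omega$ with $\|x-\bar x\|\le1$. Then, however small $a$ is, the KKT version of Algorithm 2.1 uses $O(\varepsilon^{-\nu/(\nu-1)})$ evaluations.*

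*Proof* Take $\tau=\min\{1,(\varepsilon/4H)^{1/a}\}$ in Theorem 2.3. Then $K=O(\log(1/\varepsilon))$, and the last term of (11) is $O(\log\log(1/\varepsilon))$. □

For example, let $\Omega$ be compact and $f_i=\varphi_i\circ c_i$, where $[c_i]<\infty$ and $\nabla\varphi_i$ is Hölder continuous with exponent $b>0$ on bounded sets. Take $M_i^{\bar x}=\varphi_i\circ T^{\bar x}c_i$. Then (3) holds because $\varphi_i$ is Lipschitz on bounded sets. By the chain rule, the gradient error has order $a=\min\{\nu-1,b\nu\}$. The bound of [5] is $O(\varepsilon^{-1-1/a})$, whose exponent tends to infinity as $b\to0$. Corollary 2.1 has a smaller exponent whenever $b<1-1/\nu$.

Since Theorem 2.2 needs no differentiability, it can also be applied to an exact penalty function. The subproblems then no longer have to produce feasible points.

**Corollary 2.2** *Let $h=(h_E,h_I)$ and $v(x)=\|(h_E(x),h_I(x)_+)\|$. Assume that $[h]$ and all the $[f_i]$ are finite, that $x^0\in\Omega$, and that $f_1\ge f_1(x^0)-\Delta$ on $\mathbb R^n$. Assume also that $\pi>0$ satisfies*

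$$\pi\|\nabla v(x)\|\ge1+\max_i\|\nabla f_i(x)\|\quad\text{whenever } 0<\pi v(x)\le\Delta .$$

*Let $\varepsilon\le1$ and $\tau\le1/4$. Apply Algorithm 2.1, without constraints, to the objectives $f_i+\pi v$, with the models obtained by replacing $f_i$ and $h$ with their Taylor polynomials. After $O(\varepsilon^{-\nu/(\nu-1)}+\log\log(1/\tau))$ evaluations of $F$, $h$, and their derivatives, the iterates lie within distance $\tau$ of an $\varepsilon$-KKT point $x^*$ of (4), with $\delta=0$ and $F(x^*)\le F(x^0)$.*

*Proof* We have $v=q\circ h$, where $q$ is the distance to the cone $\{0\}\times\{u:u\le0\}$. Since $q$ is $1$-Lipschitz, the models satisfy (3). Theorem 2.2 gives the count and a limit $x^*$ with $f_i(x^*)+\pi v(x^*)\le f_i(x^0)$ for all $i$. In particular, $\pi v(x^*)\le\Delta$.

By (5) along rays, the convex function

$$y\mapsto\max_i\nabla f_i(x^*)^Ty+\pi\,q'\bigl(h(x^*);h'(x^*)y\bigr)+3\eta\|y\|$$

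is minimized at $y=0$. Hence there are $\gamma$ in the unit simplex and $(\lambda,\mu)\in\pi\,\partial q(h(x^*))$ for which the left-hand side of (15) at $x^*$ is at most $3\eta<1$. If $v(x^*)>0$, the constraint terms in (15) add up to $\pi\nabla v(x^*)$, which contradicts the assumption on $\pi$. So $x^*$ is feasible. Then $(\lambda,\mu)$ is normal to the cone at $h(x^*)$, which gives (13) with $\delta=0$. □

We now show that the first and last terms of (11) are necessary. It suffices to treat $r=1$, because the objectives may be taken identical.

We need two estimates for products. Let $0\le\chi\le1$ and $|\chi|_k\le Cs^{-k}$ for $1\le k\le p+1$. On any convex set, for $1\le k\le p$,

$$\|\nabla^k(\chi\phi)(x)\|\le\chi(x)|\phi|_k+C\sum_{l<k}|\phi|_l\,s^{l-k},\tag{17}$$

$$\|\nabla^p(\chi\phi)(x)-\nabla^p(\chi\phi)(y)\|\le\Bigl(\chi(x)[\phi]+C\sum_{l\le p}|\phi|_l\,s^{l-\nu}\Bigr)\|x-y\|^\beta.\tag{18}$$

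The first estimate is Leibniz's rule. For the second, observe that $|B|_0\le b$ and $|B|_1\le b/s$ imply $\|B(x)-B(y)\|\le2b(\|x-y\|/s)^\beta$. Apply this to $B=\chi$ and to $B=\nabla^p(\chi\phi)-\chi\nabla^p\phi$.

**Lemma 2.1** *Let $d=2^J$ with $J\ge0$ an integer, and let $S=d^{1/\nu}$. There is $G\in C^p(\mathbb R^d)$ with the following properties.*

*(a) $[G]\le C$, $G\ge-Cd$, and $\|\nabla^kG(v)\|\le C(S+\|v\|)^{\nu-k}$ for $0\le k\le p$.*

*(b) If $|v_k|<1/8$ for all $k\ge s$, then $G(v)=G(v_1,\dots,v_s,0,\dots,0)$.*

*(c) If $v_d\le1$, then $\|\nabla G(v)\|\ge1$.*

*(d) $v^T\nabla G(v)\ge-C_1S\|\nabla G(v)\|$ for all $v$, where $C_1\ge1$.*

*Proof* Let $\alpha=\frac12\min\{1/\nu,1-1/\nu\}$. For $0\le j\le J$, define

$$\kappa_j=2^{\alpha\min\{j,J-j\}},\qquad S_j=2^{j/\nu}\kappa_j,\qquad e_j=1+2^j/S .$$

Then $S_0=1$, $S_J=S$, and $2^\alpha\le S_j/S_{j-1}\le2^{1-\alpha}$. Summing geometric series, we obtain

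$$\sum_jS_j\le CS,\qquad\sum_j2^{-j}e_jS_j\le C,\qquad\sum_j\kappa_j^{-1}\le C.\tag{19}$$

Fix smooth, nonnegative, nondecreasing functions $\chi,\omega,\psi$ on $\mathbb R$, all constant on $[2,\infty)$, such that:

- $\chi=0$ on $(-\infty,1/4]$ and $\chi=1$ on $[1/2,\infty)$;
- $\omega=0$ on $(-\infty,1/8]$ and $\omega'\ge1$ on $[1/4,1]$;
- $\psi=0$ on $(-\infty,-3]$ and $\psi'\ge1$ on $[-2,1]$.

Put $\chi_j(t)=\chi(t/S_j)$ and $\omega_j(t)=e_jS_j\,\omega(t/S_j)$. We define functions $P_j$ on $\mathbb R^{2^j}$ recursively, starting with $P_0=\psi$ and $B_0=\sup\psi$. Split $v$ into halves $v'$ and $v''$, whose last coordinates are $z$ and $u$, and set

$$P_j(v)=(1-\chi_j(z))P_{j-1}(v')+\chi_j(z)\bigl(B_{j-1}+P_{j-1}(v'')\bigr)+\omega_j(z)+\omega_j(u),$$

$$B_j=2B_{j-1}+2\sup\omega_j .$$

By induction and (19), $0\le P_j\le B_j\le C2^j$. Also $\nabla P_j\ge0$, because $\chi_j'(z)$ multiplies the nonnegative quantity $B_{j-1}+P_{j-1}(v'')-P_{j-1}(v')$.

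*Smoothness.* We claim that $|P_j|_k\le C2^{j(1-k/\nu)}$ for $0\le k\le p$. Suppose that this holds for all orders below $k\ge1$. Since the weights $1-\chi_j$ and $\chi_j$ add up to one, (17) and $e_jS_j\le C2^j$ give

$$|P_j|_k\le|P_{j-1}|_k+C\sum_{l<k}2^{j(1-l/\nu)}S_j^{l-k}\le|P_{j-1}|_k+C2^{j(1-k/\nu)}\kappa_j^{-1}.$$

The claim follows from (19) and $k\le\nu$. In the same way, (18) gives

$$[P_j]\le[P_{j-1}]+C\sum_{l\le p}\kappa_j^{l-\nu}\le[P_{j-1}]+C\kappa_j^{-\beta}.$$

So $[P_J]\le C$ if $\beta>0$. If $\beta=0$, then $[P_J]\le2|P_J|_p\le C$.

*Chain property.* Each $P_j$ satisfies (b), which is trivial for $j=0$. For $j\ge1$, the hypothesis of (b) gives $\omega_j(u)=0$. If $s\le2^{j-1}$, it also gives $\chi_j(z)=\omega_j(z)=0$, and we apply induction to $v'$. Otherwise we apply induction to $v''$.

*Large gradient.* We claim that $\|\nabla P_j(v)\|\ge1$ if all the coordinates of $v$ are at least $-2$ and the last one is at most $S_j$. This is clear for $j=0$. If $u$ or $z$ lies in $[S_j/4,S_j]$, the corresponding partial derivative is at least $e_j$. In the remaining cases $u<S_j/4\le S_{j-1}$, and either $z<S_j/4$ or $z>S_j$. Then $\nabla P_j(v)$ is componentwise at least the gradient of $P_{j-1}(v')$ or of $P_{j-1}(v'')$, respectively, and induction applies.

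*Radial derivative.* Differentiating the recursion gives $\sup v^T\nabla P_j\le\sup v^T\nabla P_{j-1}+C2^j$. Hence $v^T\nabla P_j(v)\le C_22^j$. We claim that

$$v^T\nabla P_j(v)\le\Bigl(C_2S+4\sum_{l\le j}S_l\Bigr)\|\nabla P_j(v)\|.$$

For $j=0$ this follows from $t\psi'(t)\le2\psi'(t)$. If $z\in[S_j/4,S_j/2]$, it follows from $\|\nabla P_j(v)\|\ge e_j\ge2^j/S$. Otherwise $\nabla P_j(v)$ is the sum of three nonnegative vectors: the gradient of one copy of $P_{j-1}$, and the gradients of $\omega_j(z)$ and $\omega_j(u)$. Each has norm at most $\|\nabla P_j(v)\|$. Since $t\omega_j'(t)\le2S_j\omega_j'(t)$, the claim follows by induction.

*Negative coordinates.* If $p=1$, let $Q(v)=\|(-v-\mathbf 1)_+\|^\nu$. If $p\ge2$, let $Q(v)=\sum_k\xi(v_k)$, where $\xi$ is smooth and nonincreasing, $\xi=0$ on $[-1,\infty)$, and $\xi'=-1$ on $(-\infty,-2]$.

In both cases $[Q]\le C$. For $p=1$, this holds because $y\mapsto\|y\|^{\nu-2}y$ is $(\nu-1)$-Hölder with constant at most $2$. For $p\ge2$, it holds because the derivatives of order at least two are diagonal and bounded. As $Q$ vanishes near $0$, it follows that $\|\nabla^kQ(v)\|\le C\|v\|^{\nu-k}$ for $k\le p$. Moreover, $Q\ge0$, $\nabla Q\le0$, $v^T\nabla Q(v)\ge0$, and $\|\nabla Q(v)\|\ge1$ if some $v_k\le-2$.

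Take $G=Q-P_J$. Properties (a) and (b) follow at once. Since $-\nabla G$ is the sum of the nonnegative vectors $-\nabla Q$ and $\nabla P_J$, its norm is at least the norm of each. This gives (c) and, by (19), also (d). □

In the next theorem an algorithm starts at $0$ and receives $T^xf$ at each point $x$ that it generates. Its output counts as one more generated point.

**Theorem 2.4** *Let $L,\Delta,\varepsilon>0$. For every randomized algorithm defined in all dimensions, there are $n$ and $f\in C^p(\mathbb R^n)$, with $[f]\le L$ and $f(0)-\inf f\le\Delta$, such that the following holds with probability at least $3/4$. None of the first*

$$\bigl\lfloor C^{-1}\Delta\,L^{1/(\nu-1)}\varepsilon^{-\nu/(\nu-1)}\bigr\rfloor$$

*generated points is an $\varepsilon$-KKT point with $\delta=0$. This is true both for $\Omega=\mathbb R^n$ and for any ball centered at $0$ with radius at least $C(\Delta/L)^{1/\nu}$.*

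*Proof* Take $G$ from Lemma 2.1, and let $D=2C_1S$ and $\Xi=\max_{\|v\|\le3D}G(v)$. Fix a smooth nonincreasing function $\zeta$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$. Fix a smooth nondecreasing function $\vartheta$ with $\vartheta=0$ on $[0,1]$ and $\vartheta'=1$ on $[2,\infty)$. For an $n\times d$ matrix $W$ with orthonormal columns $W_1,\dots,W_d$, define

$$\Phi_W(x)=\zeta(\|x\|/D)\bigl(G(W^Tx)-\Xi\bigr)+D\,\vartheta(\|x\|/D).$$

The derivatives of $\|x\|$ on $\|x\|\ge1$ have bounds independent of $n$. Apply (18) with $s=D$ on the ball of radius $3D$, outside which the first term vanishes. Together with (a), this gives a constant $C_3$ such that

$$[\Phi_W]\le C_3\quad\text{and}\quad\Phi_W(0)-\inf\Phi_W\le C_3d .$$

We have $\nabla\Phi_W(x)=\zeta\,W\nabla G(W^Tx)+\mu(x)x$, where $\mu(x)\ge0$. Here $\mu(x)=0$ for $\|x\|\le D$, and $\mu(x)\|x\|\ge1$ for $\|x\|\ge2D$. By (d), if $\|x\|\ge D$, then

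$$x^TW\nabla G(W^Tx)\ge-\tfrac12\|x\|\,\|W\nabla G(W^Tx)\|.$$

Two vectors whose angle has cosine at least $-1/2$ have a sum of norm at least $\sqrt3/2$ times the larger of their norms. By (c), if $\|x\|\ge2D$ or $W_d^Tx\le1$, it follows that

$$\|\nabla\Phi_W(x)+\mu'x\|>1/2\tag{20}$$

for $\mu'=0$ and, when $\|x\|\ge D$, for every $\mu'\ge0$.

Now choose $W$ uniformly at random and fix the random bits of the algorithm. Let $\tilde x^1,\dots,\tilde x^d$ be the points generated when the $s$-th answer is computed with $W_{s+1},\dots,W_d$ replaced by zero. Then $\tilde x^s$ depends only on $W_1,\dots,W_{s-1}$. Given these columns, each $W_k$ with $k\ge s$ is uniform on the unit sphere of a subspace of dimension at least $n-d$. By Chebyshev's inequality, the event

$$\|\tilde x^s\|\le3D\ \text{ and }\ |W_k^T\tilde x^s|\ge1/8\ \text{ for some } s\le k\le d$$

has probability at most $576D^2d^2/(n-d)$. This is at most $1/4$ for large $n$.

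Outside this event, (b) shows that the $s$-th modified function agrees with $\Phi_W$ near $\tilde x^s$. By induction, the $\tilde x^s$ are the points actually generated on $\Phi_W$, and all of them satisfy (20). Averaging over the random bits, we find a fixed $W$ for which this happens with probability at least $3/4$.

Finally, let $\ell=(2C_3\varepsilon/L)^{1/(\nu-1)}$ and $f(x)=2\varepsilon\ell\,\Phi_W(x/\ell)$, and apply the preceding argument to the rescaled algorithm. Choose $d$ as the largest power of two not exceeding $\Delta/(2C_3\varepsilon\ell)$. If there is none, the assertion is empty for large $C$. Then $[f]\le L$, $f(0)-\inf f\le\Delta$, and $\ell D\le2C_1(\Delta/L)^{1/\nu}$. By (20), none of the first $d$ points is an $\varepsilon$-KKT point. □

The two bounds together determine the complexity for every combination of accuracies. In particular, the lower estimate in (3) cannot be discarded.

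**Corollary 2.3** *Let $a>0$, $\nu_+>1$, and $\nu_->1$. Consider unconstrained problems with a fixed bound on $\Delta$, whose functions and models are continuously differentiable and satisfy, for $t=\|x-\bar x\|\le1$,*

$$\|\nabla f_i(x)-\nabla M_i^{\bar x}(x)\|\le Lt^a,\qquad-Lt^{\nu_-}\le f_i(x)-M_i^{\bar x}(x)\le Lt^{\nu_+}.$$

*The optimal dimension-independent number of evaluations for finding an $\varepsilon$-KKT point is $\Theta(\varepsilon^{-\nu/(\nu-1)})$, where*

$$\nu=\max\{1+a,\ \min\{\nu_+,\nu_-\}\}.$$

*Proof* Condition (3) holds with exponent $\min\{\nu_+,\nu_-\}$ and, by integration of the gradient error, also with exponent $1+a$. So Corollary 2.1 gives the upper bound.

For the lower bound, write $\nu=p+\beta$ and apply Theorem 2.4 with $L'=L/(1+\nu)$. Use the models $T^{\bar x}f(x)+L't^\nu$ if $\nu_-\le\nu$, and $T^{\bar x}f(x)-L't^\nu$ otherwise. In the latter case $\nu_+\le\nu$. These models satisfy the hypotheses and carry no more information than $T^{\bar x}f$. □

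The last result shows that the doubly logarithmic term in (11) is exact, including its base.

**Theorem 2.5** *Let $0<\sigma\le1/4$. For every deterministic algorithm that starts at $0$ and receives the polynomials $T^xc$, there is $c\in C^\infty(\mathbb R)$ with $|c(0)|\le1$, $[c]\le1$, and $1/2\le c'\le3/2$, such that at least*

$$\log_\nu\log_2(1/\sigma)-C$$

*evaluations are needed to find $x$ with $|f'(x)|\le1/4$, where $f=\sqrt{c^2+\sigma^2}$. The models $\sqrt{(T^{\bar x}c)^2+\sigma^2}$ satisfy (3) with $L=1$, and (16) with $\varepsilon=1/4$ and $\tau=\sigma/C$.*

*Proof* The function $u\mapsto\sqrt{u^2+\sigma^2}$ is $1$-Lipschitz and its derivative is $(1/\sigma)$-Lipschitz. At distance $t$, the models therefore have value error at most $t^\nu$ and gradient error at most $3t^\nu/(2\sigma)+t^{\nu-1}$. This proves the last assertion.

Fix a smooth function $\phi$ with values in $[0,1]$, with compact support in $(-1,1)$, and equal to $1$ on $[-1/2,1/2]$. Choose $\kappa\in(0,1/6]$ such that $2\kappa|\phi|_1\le1/2$ and $2\kappa[\phi]\le1/2$. Define $s_0=1$ and $s_{k+1}=\kappa s_k^\nu$.

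We build $c$ while the algorithm runs, starting with $c(x)=x$ and $\xi_0=0$. After $k$ points have been generated, the interval $I_k=(\xi_k-s_k,\xi_k+s_k)$ contains none of them, and $c(x)=x-\xi_k$ on $I_k$. Let $y$ be the next point. If $|y-\xi_k|\ge s_{k+1}$, set $\xi_{k+1}=\xi_k$. Otherwise, subtract $2s_{k+1}\phi((x-\xi_k)/s_k)$ from $c$ and set $\xi_{k+1}=\xi_k+2s_{k+1}$. In either case, answer with the updated function. Since $3s_{k+1}\le s_k/2$, the stated properties hold for $k+1$, and earlier answers remain valid.

The derivatives of the perturbations have disjoint supports. Each perturbation has $|\cdot|_1\le1/2$ and $[\,\cdot\,]\le1/2$. Hence $1/2\le c'\le3/2$ and $[c]\le1$. Also $|c(0)|\le2\sum_{k\ge1}s_k\le1$.

Stop modifying $c$ after $k$ points, counting the output as one of them. Each of these points satisfies

$$|c(x)|\ge s_k/2\ge\tfrac12\kappa^{\nu^k/(\nu-1)} .$$

The right-hand side is at least $\sigma$ if $k\le\log_\nu\log_2(1/\sigma)-C$. In that case $|f'(x)|\ge1/(2\sqrt2)>1/4$ at all $k$ points. □

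## 3 Conclusions

The complexity theory of model-based descent has usually required the gradients of the models to be as accurate as those of a Taylor polynomial. We have shown that two-sided accuracy of the values is enough to fix the exponent, provided that short steps are nearly optimal for the models on a small ball. Poor gradients then add a doubly logarithmic number of evaluations, and deterministic methods cannot avoid that term. As a result, composite objectives with rough outer functions and exact penalty functions inherit the rate of their smooth ingredients.

Our results count evaluations only. Subproblem (9) is convex when the models and the feasible set are convex, but in general it is a nonconvex problem on a small ball. We do not know whether the same bound can be attained, without (1), by solving the subproblems only to first-order stationarity. Inexpensive ways of enforcing (7) for particular classes of models would be the natural next step toward an implementation.
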